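\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newcommand{\x}{\mathbf{x}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\BR}{\mathscr{B}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asu}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}

\title{Learning Equilibria in Aggregative Games\\ without Concavity or Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies games in which each agent's utility depends on its own action and on the sum of the other actions. They include coordination games whose agents have S-shaped prospect theoretic value functions. It is shown that a coordinator who knows none of the utilities can lead $N$ agents to a pure $\epsilon$-Nash equilibrium in $O(\log N\log^2(N/\epsilon))$ rounds of short messages, whenever best responses are convex valued. No potential, monotonicity or smoothness is needed. Under strategic substitutes, best responses may jump, and $O(\log N\log(N/\epsilon))$ rounds suffice. The scheme can also be run by agents who observe only the total action. In contrast, maximizing the potential of a non-concave coordination game takes a number of bits polynomial in $1/\epsilon$, even with two agents.
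\end{abstract}

\section{Introduction}
Agents who share a resource often affect one another only through a total. Electricity consumers care about the total load, firms about the total supply, and contestants about the total effort. Each agent's preferences are private, so an equilibrium of such an \emph{aggregative game} has to be learned through repeated exchanges.

Krishnan, Le Cadre and Bu\v{s}i\'c~\cite{source} study this problem for utilities made of a collective benefit and an individual reward, the latter perceived according to prospect theory (PT). Their minorization-maximization scheme converges exponentially fast. It requires the perceived rewards to be concave, and its rate comes from a strongly concave regularizer. However, a defining feature of PT is that the value function is convex on losses. The extension to non-convex and more general behavioral models is left open in~\cite{source}. A subsequent paper~\cite{followup} allows non-concave utilities under a proximal Polyak--\L{}ojasiewicz inequality, which forces every stationary point of the potential to be a global maximizer.

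In this paper, we ask whether fast learning needs any condition of this kind. When the agents interact through a scalar total, it does not. The classical hypotheses for the \emph{existence} of a pure equilibrium, namely convex valued best responses or strategic substitutes, already allow one to be \emph{learned} in a number of rounds polylogarithmic in both the accuracy and the population. The equilibrium is global: no deviation, however large, gains more than $\epsilon$.

The difficulty is that an agent may have many actions that are consistent with a given total. The scalar total then hides exponentially many combinations of actions, and bisection on it fails. We first solve games of strategic substitutes by a search that repeatedly halves a window around every agent's action. We then show that one step of a correct bisection, in an arbitrary game, amounts to solving an auxiliary game of strategic substitutes.

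\section{Literature Review}
Pure equilibria exist when best responses are convex valued~\cite{debreu}. In aggregative games they also exist when best responses are decreasing, even with jumps. This is due to Novshek~\cite{novshek} and Kukushkin~\cite{kuk94}. Their proofs use Selten's idea of asking which actions of an agent fit a given total~\cite{selten}, and so do ours. If each total is fitted by a single action, the problem becomes a scalar equation~\cite{cornes}. Binary search gives fast algorithms for Cournot markets under convexity assumptions~\cite{abolhassani}.

Outside such regular cases, convergence results are mostly qualitative. They are available for best responses under strategic substitutes~\cite{kuk04,dhz}, and for random better responses in quasi-concave aggregative games~\cite{dindos}. Quantitative results for general aggregative games apply to large populations, and stop at an error set by the influence of one agent~\cite{kearns,babichenko}. For non-convex congestion games, Liu, Oudjane and Wan~\cite{liu} reach an $O(1/N)$-equilibrium in $O(N^3)$ iterations.

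Hart and Mansour~\cite{hart} related the speed of learning with private utilities to communication complexity. For general games the known answers are negative~\cite{br}, even when there is an exact potential~\cite{bdn}. We are not aware of a published scheme with polylogarithmic dependence on both $N$ and $1/\epsilon$ for either of the two classes considered here.

Our proofs borrow three further ideas. Moving along several curves at a common level is the mountain climbing problem~\cite{gpy}. Following the larger of two branches is the heavy path idea~\cite{sleator}. Searching several sorted lists by weighted medians is as in~\cite{johnson}.

\subsection{Contributions}
\begin{enumerate}
\item We give a deterministic scheme for arbitrary aggregative games with a scalar total (Theorem~\ref{thm:main}). After $O(\log N\log^2(N/\delta))$ rounds, every agent best responds to a total that is wrong by at most $\delta+3\rho/2$. Here $\rho$ is the largest gap in a best-response set. It is zero for quasi-concave utilities, and an error of order $\rho$ is unavoidable in general.
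\item Under strategic substitutes, the term in $\rho$ and one logarithm disappear. This gives exponential convergence in the model of~\cite{source} for all continuous value functions, whenever the collective benefit is a concave function of the total.
\item We show that the coordinator can be removed (Corollary~\ref{cor:play}).
\item We prove polynomial lower bounds for maximizing the potential, and for collective benefits that are not concave functions of the total (Theorem~\ref{thm:lower}).
\end{enumerate}

\subsection{Structure of the paper}
Sections~\ref{sec:pt} and~\ref{sec:model} describe the model. Section~\ref{sec:exist} discretizes the game and gives a constructive existence proof. Section~\ref{sec:band} shows how to halve a range of totals that contains an approximate equilibrium. The learning schemes are defined in Section~\ref{sec:dyn} and analyzed in Section~\ref{sec:conv}. Examples and conclusions follow.

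\section{Overview of Prospect Theory}\label{sec:pt}
An agent faces a random outcome $\xi$ with finitely many values, ordered by attractiveness. Under PT~\cite{tk}, it replaces their probabilities by a distorted distribution $\tilde{\mathbf q}$. It then evaluates a reward $\mathcal R(\xi)$ by $\mathbb E_{\tilde{\mathbf q}}[V(\mathcal R(\xi))]$. The value function $V$ is continuous and increasing. It is usually concave on gains and convex on losses, and it need not be differentiable at zero. As in~\cite{source}, we take $\tilde{\mathbf q}$ to be fixed.

\subsection{Notation and symbols}
For a profile $\x=(x_1,\dots,x_N)$, we write $s_i=\sum_{j\ne i}x_j$. The distance from a point $x$ to a set $T$ is $d(x,T)$. A \emph{gap} of a compact set $T\subset\mathbb R$ is a bounded component of $\mathbb R\setminus T$. Constants hidden by $O(\cdot)$ in the numbered statements are absolute.

\section{Game Model}\label{sec:model}
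There are $N\ge2$ agents and a coordinator. Agent $i$ chooses $x_i$ from a non-empty compact set $\X_i\subseteq[0,1]$, which need not be convex. Its utility is
\[
J_i(\x)=U_i(x_i,s_i),
\]
and only agent $i$ knows $U_i$.

\begin{asu}
Each $U_i$ is continuous on $\X_i\times[0,N]$, and $L$-Lipschitz in its second argument.
\end{asu}

The best-response map $\BR_i(s)=\arg\max_{x\in\X_i}U_i(x,s)$ has non-empty compact values and a closed graph. We extend it to $\mathbb R$ by its values at $0$ and $N$. Let $\rho$ be the supremum of the lengths of the gaps of the sets $\BR_i(s)$, with $\rho=0$ if there are none. The game has \emph{strategic substitutes} if every $\BR_i$ has a non-increasing selection.

\begin{defn}
A profile $\x$ is an \emph{$\epsilon$-Nash equilibrium} if no agent can gain more than $\epsilon$ by changing its action. It is \emph{$\delta$-consistent} if for each $i$ there is $\hat s_i$ with $x_i\in\BR_i(\hat s_i)$ and $|\hat s_i-s_i|\le\delta$.
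\end{defn}

We may take $\hat s_i\in[0,N]$, so a $\delta$-consistent profile is a $2L\delta$-Nash equilibrium. From now on, fix $\delta\in(0,1]$.

\begin{defn}
In a \emph{round}, the coordinator broadcasts one message and each agent sends one reply. Every message has $O(\log(N/\delta))$ bits.
\end{defn}

Two PT models are of particular interest. Let $\phi:\mathbb R\to\mathbb R$ be a concave collective benefit, let $a_i>0$, and let $\mathcal R_i$ be a continuous individual reward. Set
\begin{align}
U_i(x,s)&=a_i\phi(x+s)+G_i(x),\qquad G_i(x)=\mathbb E_{\tilde{\mathbf q}}[V_i(\mathcal R_i(x,\xi))],\label{eq:narrow}\\
\text{or}\qquad U_i(x,s)&=\mathbb E_{\tilde{\mathbf q}}\big[V_i\big(a_i\phi(x+s)+\mathcal R_i(x,\xi)\big)\big].\label{eq:broad}
\end{align}
Model \eqref{eq:narrow} is the unregularized game of~\cite{source} with collective utility $\J(\x)=\phi(\sum_ix_i)$. Its potential is $\Phi(\x)=\J(\x)+\sum_iG_i(x_i)/a_i$. In \eqref{eq:broad} the whole payoff is perceived through $V_i$, and this potential is no longer available.

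\begin{lem}\label{lem:pt}
Model \eqref{eq:narrow} has strategic substitutes. In model \eqref{eq:broad}, $\rho=0$ if each $\X_i$ is an interval and each $V_i$ and $\mathcal R_i(\cdot,\xi)$ is concave.
\end{lem}
\begin{proof}
In \eqref{eq:narrow}, let $s<s'$, $x=\min\BR_i(s)$ and $x'=\min\BR_i(s')$. If $x<x'$, concavity of $\phi$ gives
\[
U_i(x',s')-U_i(x,s')\le U_i(x',s)-U_i(x,s)\le0.
\]
Then $x\in\BR_i(s')$, a contradiction. In \eqref{eq:broad}, $U_i(\cdot,s)$ is concave, so its maximizers form an interval.
\end{proof}

\section{Existence of Nash Equilibria}\label{sec:exist}
Let $K=\lceil3N/\delta\rceil$. Each agent fixes a selection $b_i$ of $\BR_i$ that is constant on $s\le0$, and non-increasing in the case of substitutes. For $k\in\mathbb Z$, it sets
\[
\beta_i(k)=\lfloor Kb_i(k/K)\rfloor.
\]
We call any function $\mathbb Z\to\{0,\dots,K\}$ that is constant on $k\le0$ a \emph{reply function}. A \emph{fixed point} of reply functions $\beta_1,\dots,\beta_N$ is a vector with $y_i=\beta_i(\sum_{j\ne i}y_j)$ for all $i$.

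A vertex $v\in\mathbb Z^2$ has a \emph{column} $k(v)$, a \emph{height} $y(v)$ and a \emph{level} $k(v)+y(v)$. These stand for the others' total, the agent's action and the overall total. A \emph{path} consists of unit steps to the right, up or down. Right and up steps raise the level by one, and down steps lower it by one. Columns never decrease along a path. Hence, \emph{among its vertices of a given level, heights never increase}.

The \emph{staircase} of $\beta_i$ is the path that, for each $k$, steps right from $(k,\beta_i(k))$ and then moves vertically to $(k+1,\beta_i(k+1))$.

\begin{defn}
A \emph{section} $P=(P_1,\dots,P_N)$ consists of one vertex from each staircase, all at the same level $\theta$. Its \emph{excess} is $\Delta(P)=\sum_jy(P_j)-\theta$.
\end{defn}

For every $i$, the excess is the error in agent $i$'s belief about the others:
\begin{equation}\label{eq:excess}
\Delta(P)=\sum_{j\ne i}y(P_j)-k(P_i).
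\end{equation}

\begin{lem}\label{lem:decode}
A fixed point of $\beta_1,\dots,\beta_N$ gives a $\delta$-consistent profile. A section with $|\Delta|<N$ gives a $(\delta+3\rho/2)$-consistent profile after $O(1)$ rounds.
\end{lem}
\begin{proof}
For a fixed point, let $\hat s_i=\sum_{j\ne i}y_j/K$ and $x_i=b_i(\hat s_i)$. Then $\lfloor Kx_j\rfloor=y_j$, so $|s_i-\hat s_i|\le N/K\le\delta$.

Now consider a section with vertices $(k_i,y_i)$. Let $I_i$ be the union of the sets $\BR_i(s)$ over $s\in[(k_i-1)/K,k_i/K]$. This set is compact, and its gaps have length at most $\rho$. Indeed, each $\BR_i(s)$ would lie on one side of a longer gap. That would partition the interval of values of $s$ into two non-empty closed sets.

Since $y_i$ lies between $\beta_i(k_i-1)$ and $\beta_i(k_i)$, the convex hull of $I_i$ contains a point $z_i$ with $\lfloor Kz_i\rfloor=y_i$. Choose $x_i^-\le z_i\le x_i^+$ in $I_i$, as close to $z_i$ as possible. Agent $i$ reports $y_i^\pm=\lfloor Kx_i^\pm\rfloor$. These satisfy $y_i^-\le y_i\le y_i^+$ and $y_i^+-y_i^-\le K\rho+1$.

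Let agents $1,\dots,m$ play $x_i^+$ and the others play $x_i^-$. The coordinator picks $m$ to minimize $|\sum_i(\lfloor Kx_i\rfloor-y_i)|$. This sum passes from non-positive to non-negative values as $m$ grows, so the minimum is at most $(K\rho+1)/2$. Each $x_i$ is a best response to some $\hat s_i$ with $|K\hat s_i-k_i|\le1$. By \eqref{eq:excess},
\[
K|s_i-\hat s_i|\le(N-1)+\tfrac32(K\rho+1)+|\Delta|+1\le3N+\tfrac32K\rho.\qedhere
\]
\end{proof}

It remains to find a section of small excess. The rest of this section applies to arbitrary reply functions.

\begin{defn}
An \emph{arch} at level $\theta$ is a path that starts and ends at level $\theta$ and never goes below it. Its \emph{foot} is its first vertex, its \emph{length} is its number of steps, and its \emph{width} is its number of right steps. It is \emph{prime} if it has positive length and no interior vertex at level $\theta$.

A \emph{configuration} consists of one arch per agent, at a common level $\theta$. Let the feet have heights $y_i$, let the widths be $w_i$, and put $\Delta=\sum_iy_i-\theta$. The configuration is \emph{admissible} if
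\[
0\le\Delta<w_i\quad\text{for all }i.
\]
\end{defn}

The last vertex of an arch has height $y_i-w_i$. Admissibility thus says that the excess is non-negative, and turns negative if any one agent crosses its arch.

The \emph{initial arch} of agent $i$ starts at $(-\beta_i(0)-1,\beta_i(0))$, at level $-1$. It follows the staircase until it first reaches column $NK$, and then goes straight down to level $-1$. Its length is at most $\Lambda=6NK^2$. The initial configuration is admissible, because
\[
0<\Delta=1+\sum_j\beta_j(0)<NK+\beta_i(0)+1=w_i.
\]

We use two operations. A \emph{split} cuts one arch at an interior vertex of level $\theta$ and keeps one of the two parts. A \emph{lift} applies when all arches are prime. It removes the first and last step of each, which gives a configuration at level $\theta+1$.

\begin{lem}\label{lem:split}
When an arch of an admissible configuration is split, at least one of its parts gives an admissible configuration.
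\end{lem}
\begin{proof}
Let the parts have widths $w'$ and $w_i-w'$. If $\Delta<w'$, keep the first part, which leaves $\Delta$ unchanged. Otherwise keep the second. The excess becomes $\Delta-w'\in[0,w_i-w')$. It has not increased, so it is still below every other width.
\end{proof}

\begin{lem}\label{lem:lift}
Suppose that a configuration of prime arches is admissible and its lift is not.
\begin{enumerate}
\item Suppose the arches are subpaths of the initial arches. Then either the feet form a section of excess zero, or replacing the foot of a narrowest arch by its last vertex gives a section with excess in $(-N,0)$.
\item Suppose the arches have no up steps, and their right steps belong to the staircases. Then the heights of the feet form a fixed point.
\end{enumerate}
\end{lem}
\begin{proof}
Let $n_i=1$ if arch $i$ begins with an up step, and $n_i=0$ if it begins with a right step. Its last step is down. After the lift, the excess is $\Delta-1+\sum_jn_j$ and the widths are $w_i-1+n_i$. Since the lift is not admissible,
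\begin{equation}\label{eq:fail}
\Delta=0\qquad\text{or}\qquad0<w_i-\Delta\le\sum_{j\ne i}n_j\ \text{ for some }i.
\end{equation}

In case 1, each foot begins a right or up step, so it lies on its staircase. If $\Delta\ne0$, a narrowest arch $e$ has $0<w_e-\Delta<N$. By \eqref{eq:excess}, its last vertex lies in column
\[
\sum_{j\ne e}y_j+(w_e-\Delta)<(N-1)K+N\le NK.
\]
This vertex is therefore on the staircase, and using it gives excess $\Delta-w_e$.

In case 2, all $n_j$ vanish, so \eqref{eq:fail} gives $\Delta=0$. Each foot $(k_i,y_i)$ begins a right step of its staircase, so $y_i=\beta_i(k_i)$. By \eqref{eq:excess}, $k_i=\sum_{j\ne i}y_j$.
\end{proof}

Splits and lifts shorten the arches, so repeating them leads to the situation of Lemma~\ref{lem:lift}. In particular, non-increasing reply functions have a fixed point. Letting $\delta\to0$ recovers the classical existence theorems for $\rho=0$ and for substitutes. In the latter case, this step-by-step procedure is close to the constructions of~\cite{novshek,kuk94}. It can take a number of steps polynomial in $K$, and our task is to shortcut it.

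\section{Locating Equilibria in a Band}\label{sec:band}
We now describe the invariant that makes bisection on the total possible.

\begin{defn}
A \emph{traverse} of a band $[\theta_0,\theta_1]$, where $\theta_0<\theta_1$, is a subpath of a staircase whose levels lie in the band, with a \emph{low end} at level $\theta_0$ and a \emph{high end} at level $\theta_1$. It is \emph{rising} if it starts at its low end, and \emph{falling} otherwise. A \emph{bracket} consists of one traverse of the same band per agent, and has one of two types.
\begin{itemize}
\item[(R)] All traverses rise. The low ends have positive excess and the high ends have negative excess.
\item[(F)] Exactly one traverse falls. The low ends have negative excess and the high ends have positive excess.
\end{itemize}
\end{defn}

The \emph{initial bracket} follows each staircase from level $-1$ to its first vertex of level $NK+1$. It has type (R), since all heights lie in $[0,K]$.

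\begin{lem}\label{lem:halve}
Consider a bracket with $\theta_1-\theta_0\ge2$, and let $\mu=\lfloor(\theta_0+\theta_1)/2\rfloor$. One can find either a section of excess zero, or a bracket whose band lies in $[\theta_0,\mu]$ or in $[\mu,\theta_1]$. This takes $O(1)$ rounds, and at most one computation of a fixed point of non-increasing reply functions, each known to its own agent.
\end{lem}
\begin{proof}
We stop if any section considered below has excess zero.

\emph{Step 1: the outer crossings.} On the traverse of a given agent, let $v_1,\dots,v_m$ be the vertices of level $\mu$ that are followed by a vertex of level $\mu+1$. Let $u_t$ be the first vertex of level $\mu$ after $v_t$. On a rising traverse, $m\ge1$ and only $u_1,\dots,u_{m-1}$ exist. On a falling traverse, $u_1,\dots,u_m$ all exist, and we let $u_0$ be its first vertex of level $\mu$. The path from $v_t$ to $u_t$ is a prime arch. The path from $u_{t-1}$ to $v_t$ never goes above level $\mu$, and we call it a \emph{valley}.

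Define sections $A$ and $B$ by
\[
(A_i,B_i)=(v_1,v_m)\ \text{ if traverse $i$ rises},\qquad (A_i,B_i)=(u_m,u_0)\ \text{ if it falls}.
\]
The path between the low end and $A_i$ is a traverse of $[\theta_0,\mu]$. The path between $B_i$ and the high end is a traverse of $[\mu,\theta_1]$. Both have the same direction as the original traverse. We are therefore done if $\Delta(A)$ differs in sign from the excess of the low ends, or $\Delta(B)$ from that of the high ends. Otherwise,
\begin{equation}\label{eq:signs}
\Delta(A)>0>\Delta(B)\ \text{ in type (R)},\qquad\Delta(A)<0<\Delta(B)\ \text{ in type (F)}.
\end{equation}
Every rising traverse has $y(A_i)\ge y(B_i)$. So in type (F) the falling traverse has $m\ge1$, since $m=0$ would give $\Delta(A)\ge\Delta(B)$.

\emph{Step 2: the auxiliary game.} For an integer $s\ge0$, let $t_i(s)$ be the least $t\in\{1,\dots,m-1\}$ with $s<k(u_t)$ on traverse $i$, or $m$ if there is none. Put
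\[
\tilde\beta_i(s)=y(v_{t_i(s)}),
\]
and extend $\tilde\beta_i$ by a constant to $s<0$. This is a non-increasing reply function. Take a fixed point $(y_i)$ of these functions, and write
\[
\sigma_i=\sum_{j\ne i}y_j,\qquad t_i=t_i(\sigma_i),\qquad P_i=v_{t_i}.
\]
Then $P$ is a section, and $\sigma_i=k(P_i)+\Delta(P)$. We claim that
\begin{equation}\label{eq:basin}
k(u_{t_i-1})\le\sigma_i<k(u_{t_i}),
\end{equation}
where each inequality is asserted whenever its vertex exists. This follows from the definition of $t_i$, except for the vertices $u_0$ and $u_m$ of a falling traverse $e$. For those, note that $y(B_j)\le y_j\le y(A_j)$ for $j\ne e$. By \eqref{eq:excess},
\[
k(u_0)+\Delta(B)\le\sigma_e\le k(u_m)+\Delta(A),
\]
and the claim follows from \eqref{eq:signs}.

By \eqref{eq:excess} and \eqref{eq:basin}, replacing a single $P_i$ by $u_{t_i}$ gives negative excess. Replacing it by $u_{t_i-1}$ gives non-negative excess.

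\emph{Step 3: the case $\Delta(P)>0$.} The vertex $u_{t_i}$ exists for at least one agent. In type (F), the falling agent is such an agent. In type (R), we would otherwise have $P=B$, contrary to \eqref{eq:signs}.

Among the arches from $P_i$ to $u_{t_i}$, choose one whose maximum level $\theta'$ is least. Say it belongs to agent $f$ and attains $\theta'$ at $Z_f$. Then $\mu<\theta'\le\theta_1$. Every other agent $j$ moves forward from $P_j$ until it first meets level $\theta'$, at $Z_j$. It does so without going below $\mu$, because it is either on an arch at least as high or on the final part of a rising traverse.

If $\Delta(Z)<0$, the paths from $P_i$ to $Z_i$ form a bracket of type (R) for $[\mu,\theta']$. If $\Delta(Z)>0$, agent $f$ uses the path from $Z_f$ to $u_{t_f}$ instead. This gives a bracket of type (F).

\emph{Step 4: the case $\Delta(P)<0$.} The vertex $u_{t_i-1}$ exists for at least one agent, since otherwise the type is (R) and $P=A$. Each valley from $u_{t_i-1}$ to $P_i$ has positive length, because $k(u_{t_i-1})\le\sigma_i<k(P_i)$.

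Choose a valley whose minimum level $\theta'$ is greatest. Say it belongs to $f$ and attains $\theta'$ at $Z_f$. Then $\theta_0\le\theta'<\mu$. Every other agent $j$ moves backward from $P_j$ until it first meets level $\theta'$, at $Z_j$. It does so without going above $\mu$, because it is either in a valley at least as deep or on the initial part of a rising traverse.

If $\Delta(Z)>0$, the paths from $Z_i$ to $P_i$ form a bracket of type (R) for $[\theta',\mu]$. If $\Delta(Z)<0$, agent $f$ uses the path from $u_{t_f-1}$ to $Z_f$ instead. This gives a bracket of type (F), unless its high ends have excess zero.

Apart from the fixed point, the coordinator needs only a constant number of excesses and one extremum of reported levels.
\end{proof}

\begin{lem}\label{lem:thin}
A bracket with $\theta_1-\theta_0=1$ yields a section with $|\Delta|<N$ in $O(1)$ rounds.
\end{lem}
\begin{proof}
Let $A$ and $B$ be the low and high ends, and let $Z_i$ be the neighbor of $B_i$ on traverse $i$. Each traverse alternates between the two levels. The heights of its consecutive vertices of level $\theta_0$ therefore differ by at most one. Moving the agents from $A_i$ to $Z_i$ one after another produces every integer excess between $\Delta(A)$ and $\Delta(Z)$. If this range contains zero, we are done. The coordinator specifies the section by naming the agent in transit and its height.

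Otherwise $\Delta(Z)$ and $\Delta(B)$ have opposite signs. Since $y(B_i)-y(Z_i)\in\{0,1\}$, their difference $\Delta(B)-\Delta(Z)$ lies in $[-1,N-1]$. Hence $|\Delta(Z)|<N$.
\end{proof}

\section{Learning Dynamics for Nash Equilibria}\label{sec:dyn}
Consider an admissible configuration. Its \emph{default sequence} is obtained by repeating the following rule until some arch has length zero. If all arches are prime, lift them. Otherwise, the first agent whose arch is not prime splits it at its first interior vertex of the current level. It keeps the longer part, or the first part in a tie. The rule ignores admissibility, and the last configuration of the sequence is not admissible.

Label the $r$th split of agent $i$ at level $\theta$ by $(\theta,i,r)$, and the lift from level $\theta$ by $(\theta,N+1,0)$. Operations occur in the lexicographic order of their labels. An agent's default choices depend only on its own arch. It can therefore compute its arch just before or just after any announced label, without communication.

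\begin{defn}
\emph{Arch descent} (AD) starts from the initial configuration and proceeds in phases. A phase begins with an admissible configuration, whose lengths are denoted by $\lambda_i$. Let $\hat\lambda_i=2^{\lceil\log_2\lambda_i\rceil}$.
\begin{enumerate}
\item Each agent reports the label of the lift that would reduce its arch to length zero. The least such label ends the default sequence. Let $\C_a$ and $\C_b$ be the first and last configurations of that sequence.
\item Let $D_i$ be the length that agent $i$ loses between $\C_a$ and $\C_b$. If $D_i>0$, it reports the weight $\omega_i=D_i/\hat\lambda_i$, and the label $T_i$ of the first operation after which it has lost at least $D_i/2$ since $\C_a$.
\item The coordinator announces a weighted median $T$ of these labels. That is, the agents with $T_i\le T$ and those with $T_i\ge T$ each carry at least half of the weight. The agents report their foot heights and widths in the configurations $\C^-$ and $\C^+$ just before and just after $T$.
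\item If $\C^-$ is not admissible, set $\C_b=\C^-$ and return to step 2. If $\C^-$ and $\C^+$ are both admissible, set $\C_a=\C^+$ and return to step 2.
\item Otherwise $\C^-$ is admissible and $\C^+$ is not. If $T$ is a split, keep its other part and begin a new phase. If $T$ is a lift, stop and apply Lemma~\ref{lem:lift}.
\end{enumerate}
\end{defn}

\begin{defn}
\emph{Trimmed arch descent} (TAD) applies to non-increasing reply functions. It is AD with one addition. At the start of each phase, before the $\lambda_i$ are measured, the coordinator announces $\Delta$. Every agent cuts its arch just after its $(\Delta+1)$th right step, and closes it with down steps to the current level.
\end{defn}

\begin{defn}
\emph{Band bisection} (BB) starts from the initial bracket. It applies Lemma~\ref{lem:halve} repeatedly, computing the auxiliary fixed points by TAD. It stops when it meets a section of excess zero, or when Lemma~\ref{lem:thin} applies.
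\end{defn}

\section{Convergence of Learning Dynamics}\label{sec:conv}
\subsection{Convergence of Arch Descent}
A long search within a phase is paid for by a large reduction in length.

\begin{lem}\label{lem:phase}
Suppose a phase ends at a split of agent $j$, and the part finally kept has length $\lambda'$. Then the new configuration is admissible, $2\le\lambda'\le\lambda_j/2$, and the phase takes $O(\log N+\log(\lambda_j/\lambda'))$ rounds. A phase that ends at a lift takes $O(\log(N\Lambda))$ rounds.
\end{lem}
\begin{proof}
Throughout the phase, $\C_a$ is admissible and precedes $\C_b$, which is not. Every operation shortens an arch, so $W=\sum_i\omega_i$ is positive. Initially $W\le N$.

If $\C_b$ is replaced by $\C^-$, the weight of every agent with $T_i\ge T$ is at least halved. If $\C_a$ is replaced by $\C^+$, the same holds for every agent with $T_i\le T$. No weight increases. Hence $W\le N(3/4)^{r-1}$ at the $r$th execution of step 2.

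Suppose this execution is the last, and $T$ is a split. The default part is not admissible, so the other part is admissible by Lemma~\ref{lem:split}. It is no longer than the default part, so $2\le\lambda'\le\lambda_j/2$. The default sequence discards it between $\C_a$ and $\C_b$. Therefore
\[
\frac{\lambda'}{2\lambda_j}\le\omega_j\le N(3/4)^{r-1},
\]
which bounds $r$ as claimed. If $T$ is a lift, every agent loses two steps at $T$, so $W\ge1/\Lambda$.
\end{proof}

\begin{prop}\label{prop:ad}
For arbitrary reply functions, AD finds a section with $|\Delta|<N$ in $O(N\log N\log K)$ rounds. For non-increasing reply functions, TAD finds a fixed point in $O(\log N\log K)$ rounds.
\end{prop}
\begin{proof}
Since $K\ge N$, we have $\log(N\Lambda)=O(\log K)$. In AD, lengths never increase, and a phase that ends at a split divides $\prod_i\lambda_i$ by at least $\lambda_j/\lambda'\ge2$. So the number of these phases, and the sum of $\log_2(\lambda_j/\lambda')$ over them, are both at most $N\log_2\Lambda$. Lemma~\ref{lem:phase} gives the number of rounds. The first part of Lemma~\ref{lem:lift} gives the output.

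In TAD there are no up steps, so the length of an arch is twice its width. Trimming keeps the feet and makes every width equal to $\Delta+1$. It thus preserves admissibility, and all lengths become $\lambda=2(\Delta+1)$. Suppose the phase ends with a part of length $\lambda'$ and a new excess $\Delta'$. By admissibility, $2(\Delta'+1)\le\lambda'$. After the next trimming, \emph{every} arch therefore has length at most $\lambda'$.

It follows that the number of such phases, and the sum of $\log_2(\lambda/\lambda')$, are at most $\log_2\Lambda$. Lemma~\ref{lem:phase} again gives the number of rounds. Trimming adds only down steps, so the second part of Lemma~\ref{lem:lift} gives a fixed point.
\end{proof}

\subsection{Convergence of Band Bisection}
\begin{prop}\label{prop:bb}
For arbitrary reply functions, BB finds a section with $|\Delta|<N$ in $O(\log N\log^2K)$ rounds.
\end{prop}
\begin{proof}
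The difference $H=\theta_1-\theta_0$ is initially $NK+2$. Each use of Lemma~\ref{lem:halve} reduces it to at most $\lceil H/2\rceil$, so there are $O(\log K)$ uses. Each takes $O(\log N\log K)$ rounds by Proposition~\ref{prop:ad}. Lemma~\ref{lem:thin} completes the proof.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Consider any game of Section~\ref{sec:model}, and let $\delta\in(0,1]$.
\begin{enumerate}
\item A deterministic scheme finds a $(\delta+3\rho/2)$-consistent profile in
\[
O\big(\log N\cdot\log(N/\delta)\cdot\min\{N,\log(N/\delta)\}\big)
\]
rounds. If best responses are convex valued, this profile is a $2L\delta$-Nash equilibrium.
\item If the game has strategic substitutes, a deterministic scheme finds a $\delta$-consistent profile, and hence a $2L\delta$-Nash equilibrium, in $O(\log N\cdot\log(N/\delta))$ rounds.
\end{enumerate}
\end{thm}
\begin{proof}
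For the first part, run AD if $N\le\log K$, and BB otherwise. For the second, run TAD. Apply Propositions~\ref{prop:ad} and~\ref{prop:bb}, and then Lemma~\ref{lem:decode}.
\end{proof}

By Lemma~\ref{lem:pt}, the second part covers model \eqref{eq:narrow} with arbitrary value functions. A budget of $r$ rounds buys accuracy $N\exp(-cr/\log N)$, where $c>0$ does not depend on the game. The first part covers model \eqref{eq:broad}.

The theorem counts communication. Each agent also computes its best responses on the grid and scans its staircase, which takes a number of local operations polynomial in $N/\delta$. For arbitrary non-concave utilities, even one global best response requires a search of the action set.

\subsection{Learning from the Total Alone}
Following~\cite{hart}, messages can be encoded in actions. Here the agents do not even need to see one another's actions.

\begin{cor}\label{cor:play}
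Suppose each $\X_i$ contains two points $c_i$ and $c_i+h$, for a commonly known $h>0$. The game is played repeatedly. Each agent knows $N$, $\delta$, its index and its own utility, and observes only the total action in each period. There are deterministic rules of play that reach the profiles of Theorem~\ref{thm:main} within $O(\log N\log^4(N/\delta))$ periods, and then remain there.
\end{cor}
\begin{proof}
In the first period, every agent plays $c_i$. Afterwards, the total reveals how many agents play $c_i+h$. A sum of private integers with $b=O(\log K)$ bits can therefore be made public in $O(b)$ periods, one bit position at a time.

The coordinator needs only sums, counts, extrema with their owners, weighted medians, and the indices chosen in Lemmas~\ref{lem:decode} and~\ref{lem:thin}. Each of the last three is found by a binary search that uses $O(b)$ sums. The weights $\omega_i$ are integer multiples of $2^{-\lceil\log_2\Lambda\rceil}$, so their sums are exact. Every agent can thus simulate the coordinator, using $O(b^2)$ periods per round.
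\end{proof}

\subsection{Limits of Fast Learning}
The schemes of~\cite{source,followup} reach a maximizer of the potential, and allow a general collective utility $\J$. Neither feature can be combined with fast learning once the individual terms are unrestricted. We use two known lower bounds for randomized two-party protocols with error probability $1/3$.
\begin{itemize}
\item Deciding whether two subsets of an $n$-element set intersect requires $\Omega(n)$ bits~\cite{ks}.
\item There is a family of graphs of bounded degree with the following property~\cite[Theorem 2.1 and its proof]{bdn}. On the graph with $n$ vertices, the parties hold functions $f_1,f_2$ with values in $\{1,\dots,R\}$, where $R$ is polynomial in $n$. Finding a local maximum of $f_1+f_2$ requires $\Omega(\sqrt n)$ bits.
\end{itemize}

\begin{thm}\label{thm:lower}
Consider two agents with actions in $[0,1]$ and utilities $\J(\x)+G_i(x_i)$. Here $\J$ is public, and each $G_i$ is private and $O(1)$-Lipschitz. The following bounds hold for randomized protocols, along a sequence of values of $\epsilon$ tending to zero. In parts 2 and 3, $\J$ may depend on $\epsilon$, and $c>0$ is absolute.
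\begin{enumerate}
\item For $\J=-(x_1+x_2-1)^2$, maximizing $\Phi$ to within $\epsilon$ requires $\Omega(\epsilon^{-1/2})$ bits.
\item For $\J=\phi(x_1+x_2)$ with a suitable smooth non-concave $\phi$, finding an $\epsilon$-Nash equilibrium requires $\Omega(\epsilon^{-c})$ bits.
\item The bound of part 2 also holds for a suitable smooth, strongly concave $\J$.
\end{enumerate}
\end{thm}
\begin{proof}
(Part 1.) Let $S_1,S_2\subseteq\{1/n,\dots,(n-1)/n\}$ and $\eta=1/(4n^2)$. Put
\[
G_1(x)=\eta\max\{0,1-4n\,d(x,S_1)\},\qquad G_2(x)=\eta\max\{0,1-4n\,d(1-x,S_2)\}.
\]
If the sets intersect, $\max\Phi=2\eta$. If they are disjoint and both $G_i(x_i)$ are positive, then $|x_1+x_2-1|\ge1/(2n)$. So in the disjoint case, $\Phi\le\eta$ everywhere. Given a profile that is optimal to within $\epsilon=\eta/4$, the agents distinguish the two cases with $O(\log n)$ further bits.

(Part 2.) Take an instance of the local maximum problem, and let $f=f_1+f_2$. A \emph{report} $(v,g)$ consists of a vertex $v$ and a function $g$ from its closed neighborhood to $\{1,\dots,R\}$. The number $m$ of reports is polynomial in $n$. Define the public function
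\[
F\big((v,g),(v',g')\big)=g(v)+g'(v)+g(v')+g'(v')
\]
when $v$ and $v'$ are equal or adjacent, and let $F=0$ otherwise. A report is \emph{truthful} for agent $i$ if $g$ agrees with $f_i$.

Consider a pure equilibrium of the game in which both agents maximize $F$ over their truthful reports. Its vertices $v,v'$ are equal or adjacent, since matching the other vertex gives a positive payoff. The payoff is then $f(v)+f(v')$. Each of the two vertices maximizes $f$ over the closed neighborhood of the other. Hence $f(v)=f(v')$, and $v$ is a local maximum.

Number the reports from $0$ to $m-1$. Encode report $k$ as $k/m$ for agent 1 and as $k/m^2$ for agent 2. The sums of two codes are distinct multiples of $m^{-2}$. Using disjoint smooth bumps, choose $\phi$ equal to $\eta F$ at these sums, with $|\phi'|,|\phi''|\le1$. This is possible with $\eta=c_0/(Rm^4)$ for an absolute $c_0>0$. Let $T_i$ be the set of codes of the truthful reports of agent $i$, and put $G_i(x)=-2d(x,T_i)$.

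Let $\x$ be an $\epsilon$-Nash equilibrium, with $\epsilon=\eta/4$. Let $\bar x_i$ be a point of $T_i$ nearest to $x_i$. Moving to $\bar x_i$ gains at least $|x_i-\bar x_i|$, so this distance is at most $\epsilon$. For $z\in T_1$, the equilibrium condition gives
\[
\phi(z+x_2)\le\phi(x_1+x_2)-2|x_1-\bar x_1|+\epsilon.
\]
Since $\phi$ is $1$-Lipschitz, $\phi(z+\bar x_2)\le\phi(\bar x_1+\bar x_2)+3\epsilon$. Both values of $\phi$ are multiples of $\eta$, so $z$ is not an improvement. The same argument applies to agent 2. Thus $(\bar x_1,\bar x_2)$ reveals a local maximum of $f$. Finally, $1/\epsilon$ is polynomial in $n$.

(Part 3.) In the previous game, subtract $2(x_1^2+x_2^2)$ from $\J$ and add $2x_i^2$ to $G_i$. The gains from all deviations are unchanged, and $\J$ becomes strongly concave.
\end{proof}

These games belong to the PT model. For any value function that maps $\mathbb R$ bijectively onto $\mathbb R$, take $\mathcal R_i=V_i^{-1}\circ G_i$. Part 1 therefore shows that some additional condition, such as the one in~\cite{followup}, is necessary for exponential convergence to the potential optimum with short messages.

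\section{Examples}
\subsection*{When Simpler Methods Fail}
\begin{exmp}
Let $\X_1=\{0,1\}$ and $U_1(x,s)=-(x+s-1)^2$, and let agent 2 always play $3/4$. Action $1$ fits every total $\theta\le3/2$, and action $0$ fits every total $\theta\ge1/2$. If agent 1 reports its largest fitting action, bisection on the total converges to $3/2$. The only equilibrium has total $3/4$. Reporting the smallest fitting action fails in the same way when agent 2 plays $1/4$.
\end{exmp}

\begin{exmp}
On $[0,1]^2$, let $\J=-(x_1+x_2-1)^2$, $G_1=2\eta x_1$ and $G_2=0$. Starting from $(0,1)$, each pass of iterative best response moves the profile by $(\eta,-\eta)$ until it nears the boundary. Each move gains $\eta^2$. For $\epsilon=\eta^2/2$, reaching an $\epsilon$-Nash equilibrium thus takes of order $\epsilon^{-1/2}$ passes. TAD takes $O(\log(1/\epsilon))$ rounds.
\end{exmp}

\subsection*{When Best Responses Jump in Both Directions}
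\begin{exmp}
Let $\X_1=\X_2=\{0,\rho\}$, $U_1(x,s)=x(s-\rho/2)$ and $U_2(x,s)=x(\rho/2-s)$. In every profile, one agent plays an action that is optimal only against totals at distance at least $\rho/2$ from the true one. The term $3\rho/2$ in Theorem~\ref{thm:main} is therefore optimal up to a constant factor.
\end{exmp}

\section{Conclusions and Future Work}
We have shown that equilibria of aggregative games with a scalar total can be learned in polylogarithmically many rounds, under either of two classical conditions for their existence. For coordination games with a concave benefit of the total, this removes the concavity assumption on the agents' perceptions and the need for regularization. It gives up the selection of the potential-optimal equilibrium, and Theorem~\ref{thm:lower} shows that this loss is unavoidable.

Several questions remain. We do not know whether the factor $\min\{N,\log(N/\delta)\}$ in Theorem~\ref{thm:main} is necessary. We also do not know whether a given profile can be turned quickly into an equilibrium without lowering the potential. Finally, the agents are assumed to follow the scheme, and their incentives to misreport have not been studied.

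\end{document}
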